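# A short proof of multiplicative stability for Feynman–Kac formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $v$-norm multiplicative stability theorem of Whiteley (2013) is given a short, self-contained proof under its original drift and local mixing conditions. The normalized Feynman–Kac kernels are shown to contract centered test functions at every time step, in a norm which combines a weighted supremum norm with the $L^1$ norm of the current Feynman–Kac measure. No coupling, $h$-transform or stopping time is used. The accompanying exponential moment estimate and the two variance bounds for particle filters follow in a few lines each.

## 1. Introduction

Long-time guarantees for a particle filter rest on the stability of the Feynman–Kac formulas which it approximates. For noncompact state spaces, Whiteley (2013, Theorem 1) showed that the normalized, time-inhomogeneous Feynman–Kac semigroup is exponentially close to a rank-one operator in a weighted supremum norm. Together with an exponential moment estimate, this gives a time-uniform bound on the asymptotic variance of the filter and a linear-in-time bound on the relative variance of the normalizing constant. The purpose of this paper is to prove these results, with no additional assumptions, by a much shorter argument.

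The idea is as follows. Let $(\eta_n)$ be the Feynman–Kac measures, and scale the kernels so that $\eta_{n-1}P_n=\eta_n$. The theorem asserts that $P_{p+1}\cdots P_n\psi$ is exponentially small whenever $\eta_n(\psi)=0$. Earlier proofs need uniform upper and lower bounds on the functions $P_{p+1}\cdots P_n1$ before they can address this. We work with $P_n$ directly. It maps $\eta_n$-centered functions to $\eta_{n-1}$-centered functions, and it satisfies $\eta_{n-1}(|P_n\psi|)\le\eta_n(|\psi|)$. Splitting $P_n$ according to whether both endpoints of a transition lie in a sublevel set of the drift function turns this inequality into a strict one-step contraction.

Section 2 recalls the filtering problem and discusses earlier work. Section 3 summarizes the consequences for particle filters. The general results are stated in Section 4, and the longer proofs are in Section 5. The whole proof of the stability theorem consists of Proposition 1, Lemmas 2 and 3, and one concluding paragraph.

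## 2. Setting

### 2.1. Hidden Markov models and particle filters

Consider a hidden Markov model on a Polish space $\mathsf X$, with initial law $\mu$, signal kernel $f$ and observation density $g(x,y)>0$. Fix observations $y_0,y_1,\ldots$. The prediction filters $\pi_n$ and normalizing constants $Z_n$ are given by $\pi_0=\mu$, $Z_0=1$ and

$$
Z_{n+1}=Z_n\int\pi_n(dx)g(x,y_n),\qquad 
\pi_{n+1}(\cdot)=\frac{Z_n}{Z_{n+1}}\int\pi_n(dx)g(x,y_n)f(x,\cdot).
$$

The particle filter of Gordon, Salmond and Smith (1993) runs the same recursion, but replaces each new distribution by the empirical measure of $N$ conditionally independent draws from it. We write $\pi_n^N$ and $Z_n^N$ for its output.

### 2.2. Existing stability results

Under global mixing conditions, stability of the exact and particle filters goes back to Del Moral and Guionnet (2001), among others. Whiteley (2013) replaced global mixing by a drift condition and local mixing. That proof has three stages:

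- A moment bound for $\eta_n$ is obtained from $h$-transformed kernels and time-dependent drift functions.
- The $h$-functions are bounded above and below through first-entrance decompositions.
- Two copies of the chain are compared, using the decomposition of Kleptsyna and Veretennikov (2008) and counting arguments of Douc et al. (2009).

Related results for random observations, which we do not consider, are in Douc, Moulines and Olsson (2014) and Gerber and Whiteley (2017).

The closest later treatment of the time-inhomogeneous problem is Del Moral, Horton and Jasra (2023), surveyed in Arnaudon, Del Moral and Ouhabaz (2023). It replaces the two-copy argument by a weighted-norm contraction theorem for Markov kernels. That theorem is applied to a triangular array of $h$-transforms, so uniform estimates of the transforming functions are still required. The same transforms are used by Del Moral, Gerber and Jasra (2026, Section 4.4). For time-homogeneous semigroups, Bansaye et al. (2022) also combine an inhomogeneous $h$-transform with Harris' theorem, and Champagnat and Villemonais (2023) give general criteria of a similar kind. These works cover situations that ours does not, including continuous time.

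Several ideas are borrowed here.

- Contracting a combination of a weak and a strong norm is the method of Hairer and Mattingly (2011) for Harris' theorem. Lemma 3 follows the version with positive and negative parts in Cañizo and Mischler (2023).
- Fonte Sanchez, Gabriel and Mischler (2023, Section 6) extend that method to time-homogeneous positive semigroups on Banach lattices, once principal eigenvectors have been constructed. Theirs is the closest argument to Lemma 3 that we know.
- Inequality (8) below is of the classical Doeblin–Fortet, or Lasota–Yorke, type.
- Recursions for a ratio of two moments, as in Proposition 1, occur in Bansaye et al. (2022) and Champagnat and Villemonais (2023).
- The $L^1(\eta_n)$ inequality above expresses that the time-reversed kernel is Markov. Time reversal was used for filter stability by Chigansky and Liptser (2004).

The contribution of this paper is to run the two-norm argument on test functions, where the measures $\eta_n$ supply the conserved quantity at no cost, and to obtain both of its inputs from a single splitting (Lemma 2). Neither eigenvectors nor estimates of the $h$-functions are then needed.

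## 3. Summary of the results for particle filters

Let $\mathsf Y_\star$ be a set of observation values. Suppose that (H1)–(H5) below hold for $G_n=g(\cdot,y_n)$ and $M_n=f$, with the same quantities for every sequence $(y_n)$ in $\mathsf Y_\star$. Examples on $\mathbb R^d$ are verified in Whiteley (2013, Section 3).

Propositions 3 and 4 then give one constant $c_\mu$, valid for all such sequences and all $n\geq 1$, with two properties. For bounded $\varphi$, the asymptotic variance of $\sqrt N(\pi_n^N-\pi_n)(\varphi)$ is at most $\operatorname{Var}_{\pi_n}(\varphi)+c_\mu\|\varphi\|_\infty^2$. For $N\ge c_\mu(n+1)$,

$$
\mathbb E\big[(Z_n^N/Z_n-1)^2\big]\le 2c_\mu(n+1)/N .
$$

## 4. $\mathcal L_v$-stability of Feynman–Kac formulas

### 4.1. Definitions and assumptions

All sets and functions are measurable. For a function $w\ge1$, put $\|\varphi\|_w=\sup_x|\varphi(x)|/w(x)$ and $\mathcal L_w=\{\varphi:\|\varphi\|_w<\infty\}$. For a signed measure $\sigma$, put $\|\sigma\|_w=\sup_{|\varphi|\le w}|\sigma(\varphi)|$.

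We are given a probability measure $\mu$, Markov kernels $(M_n;n\ge1)$ and strictly positive functions $(G_n;n\ge0)$ on $\mathsf X$. Set

$$
Q_n(x,dx')=G_{n-1}(x)M_n(x,dx'),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad Q_{n,n}=Id.
$$

The assumptions are the following.

**(H1)** There are $V:\mathsf X\to[0,\infty)$, $\delta\in(0,1]$ and $B<\infty$ such that $v=e^V$ satisfies $Q_nv\le Bv^{1-\delta}$ for all $n\ge1$.

**(H2)** $\mu(v)<\infty$.

**(H3)** Write $C_d=\{V\le d\}$. There is $\underline d\ge0$ such that, for each $d\ge\underline d$, there are $\varepsilon_d^->0$ and a probability measure $\nu_d$ with $\nu_d(C_{\underline d})>0$ and

$$
Q_n(x,A)\ge\varepsilon_d^-\nu_d(A)\qquad\text{for all } n\ge1,\ x\in C_d,\ A\subseteq C_d .
$$

**(H4)** For each $d\ge\underline d$ there is $\varepsilon_d^+\in[\varepsilon_d^-,\infty)$ with

$$
Q_n(x,A)\le\varepsilon_d^+\nu_d(A)\qquad\text{for all } n\ge1,\ x\in C_d,\ A\subseteq C_d .
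$$

By (H1) and (H2), the measures $\gamma_n=\mu Q_{0,n}$ satisfy $0<\gamma_n(1)\le\gamma_n(v)<\infty$. We may therefore define

$$
\eta_n=\frac{\gamma_n}{\gamma_n(1)},\qquad \lambda_n=\eta_n(G_n),\qquad P_n=\frac{Q_n}{\lambda_{n-1}},\qquad P_{p,n}=\frac{Q_{p,n}}{\prod_{q=p}^{n-1}\lambda_q},\qquad h_{p,n}=P_{p,n}1 .
$$

The kernels $P_n$ need not be Markov. Since $\gamma_n(1)=\lambda_{n-1}\gamma_{n-1}(1)$, they satisfy

$$
\eta_{n-1}P_n=\eta_n . \tag{1}
$$

Below, $c_\mu$ is a finite constant which may change from one occurrence to the next. All constants depend only on $\mu$ and the quantities named in the assumptions in force. They do not depend on time indices or test functions, nor in any other way on $(Q_n)$.

#### 4.1.1. Comments on the assumptions

Conditions (H1)–(H4) are implied by the conditions with the same labels in Whiteley (2013). The drift condition there reads $Q_nv\le v^{1-\delta}\exp(b_d\mathbb I_{C_d})$ for $d\ge\underline d$. It gives (H1) with $B=\exp(b_{\underline d}\vee0)$, after replacing $\delta$ by $\delta\wedge1$. That paper also requires $V\ge1$, unboundedness of $V$, $\nu_d(v)<\infty$ and $Q_n(x,C_d)>0$ for every $x$. We use none of these.

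The convention $\delta\le1$ loses nothing in Theorem 1. In Theorem 2, whose statement involves $\delta$, it is necessary. Indeed, if $\delta>1$, take $M_n(x,\cdot)=\nu$ and $G_n=v^{1-\delta}/\nu(v)$, where $\nu(v)<\infty=\nu(v^\delta)$. All the other conditions hold, but $\eta_1(v^\delta)=\infty$.

### 4.2. Uniform $v$-controls

Fix for the rest of the paper

$$
r=\underline d\vee\log(2\mu(v)),\qquad C=C_r .
$$

Markov's inequality gives $\mu(C)\ge1/2$.

**Proposition 1.** *Assume (H1)–(H3). Then $\inf_n\lambda_n>0$, and there are finite constants $m\ge2$ and $L$ such that, for all $n\geq0$,*

$$
\eta_n(v)\le m,\qquad \eta_n(C)\ge1/m,\qquad P_{n+1}v\le Lv^{1-\delta}. \tag{2}
$$

*Proof.* See Section 5. ∎

### 4.3. The multiplicative stability theorem

**Theorem 1.** *Assume (H1)–(H4). There are $\rho<1$ and $c_\mu<\infty$ such that, for all $\varphi\in\mathcal L_v$, $0\le p<n$ and $x\in\mathsf X$,*

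$$
\left|\frac{Q_{p,n}(\varphi)(x)}{\prod_{q=p}^{n-1}\lambda_q}-h_{p,n}(x)\eta_n(\varphi)\right|\le c_\mu\,\rho^{n-p}\,\|\varphi\|_v\,v(x)^{1-\delta/2}.
$$

*Proof.* See Section 5. ∎

Theorem 1 of Whiteley (2013) is this inequality with the larger factor $v(x)\mu(v)$ in place of $v(x)^{1-\delta/2}$. The following bounds on the $h$-functions are by-products of our proof and are not used in it.

**Proposition 2.** *Assume (H1)–(H4). Then*

$$
h_{p,n}\le P_{p,n}v\le c_\mu v^{1-\delta},\qquad 0\le p<n. \tag{3}
$$

*Moreover, for each $d$, the functions $h_{p,n}$ are bounded below on $C_d$ by a positive constant independent of $p$ and $n$.*

*Proof.* See Section 5. ∎

**Corollary 1.** *Assume (H1)–(H4). Let $\mu'$ be a probability measure with $\mu'(v)<\infty$, and let $\eta_n'=\mu'Q_{0,n}/\mu'Q_{0,n}(1)$. There is $c_{\mu,\mu'}<\infty$ such that $\|\eta_n-\eta_n'\|_v\le c_{\mu,\mu'}\rho^n$ for all $n\ge1$.*

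*Proof.* Take $p=0$ in Theorem 1, integrate against $\mu'$ and divide by $\mu'(h_{0,n})$. This divisor is bounded away from zero by Proposition 2, because $\mu'(C_d)>0$ for large $d$. ∎

### 4.4. Exponential moments for additive functionals

Let $\mathbb E_n$ denote expectation when $(X_0,\ldots,X_n)$ has the Feynman–Kac path law

$$
\frac{\mu(dx_0)\prod_{p=1}^nQ_p(x_{p-1},dx_p)}{\gamma_n(1)}=\mu(dx_0)\prod_{p=1}^nP_p(x_{p-1},dx_p).
$$

The next result is Theorem 2 of Whiteley (2013), without the factor $\mu(v)\geq1$ on the right.

**Theorem 2.** *Assume (H1)–(H4). There is $c_\mu<\infty$ such that, for all $n\geq1$, $s\geq0$, $0\le i_1<\cdots<i_s\le n$ and functions $F_k$ with $e^{|F_k|}\in\mathcal L_{v^\delta}$,*

$$
\mathbb E_n\Big[\exp\sum_{j=1}^s|F_{i_j}(X_{i_j})|\Big]\le c_\mu^s\prod_{j=1}^s\big\|e^{|F_{i_j}|}\big\|_{v^\delta}.
$$

*Proof.* See Section 5. ∎

### 4.5. Variance bounds

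Let $\eta_0^N$ be the empirical measure of $N$ independent draws from $\mu$. Given the past, let $\eta_n^N$ be the empirical measure of $N$ independent draws from $\eta_{n-1}^NQ_n/\eta_{n-1}^N(G_{n-1})$. Put $\gamma_n^N(1)=\prod_{p<n}\eta_p^N(G_p)$. In the setting of Section 3, $\eta_n^N=\pi_n^N$ and $\gamma_n^N(1)=Z_n^N$.

The deductions in this subsection follow Whiteley (2013, Section 4.5) and use the same extra assumption.

**(H5)** $\bar G=\sup_{n,x}G_n(x)<\infty$.

We quote two standard facts, valid under (H5). They are the only external results in the paper, and they play no part in Theorems 1 and 2.

First, for bounded $\varphi$, the variable $\sqrt N(\eta_n^N-\eta_n)(\varphi)$ converges in law as $N\to\infty$ to a centered Gaussian with variance

$$
\sigma_n^2=\operatorname{Var}_{\eta_n}(\varphi)+\sum_{p=0}^{n-1}\eta_p\Big[\big(P_{p,n}\varphi-h_{p,n}\eta_n(\varphi)\big)^2\Big] \tag{4}
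$$

[Del Moral (2004), Proposition 9.4.2]. Second, with the convention $i_{s+1}=n$,

$$
\mathbb E\Big[\Big(\frac{\gamma_n^N(1)}{\gamma_n(1)}-1\Big)^2\Big]=\sum_{s=1}^{n+1}\frac{(1-1/N)^{n+1-s}}{N^s}\sum_{0\le i_1<\cdots<i_s\le n}\Big(\mathbb E_n\Big[\prod_{j=1}^sh_{i_j,i_{j+1}}(X_{i_j})\Big]-1\Big) \tag{5}
$$

[Cérou, Del Moral and Guyader (2011), Proposition 3.4, in the notation of Whiteley (2013), Section 4.5.2].

**Lemma 1.** *Assume (H1)–(H5). For each $\alpha\in(0,1]$, conditions (H1)–(H4) also hold with $v^\alpha$ in place of $v$.*

*Proof.* Hölder's inequality gives $Q_n(v^\alpha)\le(Q_nv)^\alpha(Q_n1)^{1-\alpha}\le B^\alpha\bar G^{1-\alpha}(v^\alpha)^{1-\delta}$. Also $\mu(v^\alpha)\le\mu(v)$, and $\alpha V$ has the same family of sublevel sets as $V$. ∎

**Proposition 3.** *Assume (H1)–(H5). Then $\sigma_n^2\le\operatorname{Var}_{\eta_n}(\varphi)+c_\mu\|\varphi\|_\infty^2$ for all $n\ge1$ and bounded $\varphi$.*

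*Proof.* By Lemma 1, Theorem 1 applies with the weight $v^{1/2}$ and some rate $\rho<1$. The $p$th summand in (4) is therefore at most $c_\mu\rho^{2(n-p)}\|\varphi\|_\infty^2\eta_p(v)$. Use $\eta_p(v)\le m$ and sum over $p$. ∎

**Proposition 4.** *Assume (H1)–(H5). There is $c_\mu<\infty$ such that, for all $n\ge1$ and $N\ge c_\mu(n+1)$, the left-hand side of (5) is at most $2c_\mu(n+1)/N$.*

*Proof.* By Lemma 1, Proposition 2 applies with the weight $v^\delta$, so $h_{p,q}\le c_\mu v^\delta$ for all $p\le q$. Theorem 2 with $F_k=\delta V$ then bounds each $\mathbb E_n$ term in (5) by $c_\mu^s$, for a new $c_\mu$. Hence (5) is at most

$$
\sum_{s=1}^{n+1}\binom{n+1}{s}\Big(\frac{c_\mu}N\Big)^s\le e^{c_\mu(n+1)/N}-1 .
$$

Finally, $e^t-1\le2t$ for $0\le t\le1$. ∎

## 5. Proofs and auxiliary results

### Proof for Section 4.2

*Proof of Proposition 1.* For $d\ge r$, put $\alpha_d=\varepsilon_d^-\nu_d(C)>0$. By (H3), $Q_n(x,C)\ge\alpha_d$ for $x\in C_d$, so

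$$
\gamma_n(C)\ge\alpha_d\,\gamma_{n-1}(C_d),\qquad d\geq r. \tag{6}
$$

Taking $d=r$ shows that $\gamma_n(C)>0$ for all $n$. Now fix $d\ge r$ with $Be^{-\delta d}\le\alpha_r/2$. Applying (H1) outside and inside $C_d$ gives

$$
\gamma_n(v)\le\tfrac12\alpha_r\,\gamma_{n-1}(v)+Be^d\,\gamma_{n-1}(C_d).
$$

Divide by $\gamma_n(C)$, using (6) at level $r$ for the first term and at level $d$ for the second. The ratio $t_n=\gamma_n(v)/\gamma_n(C)=\eta_n(v)/\eta_n(C)$ then satisfies

$$
t_n\le\tfrac12t_{n-1}+Be^d/\alpha_d,\qquad t_0\le2\mu(v).
$$

Hence $t_n\le m:=2\max\{\mu(v),Be^d/\alpha_d\}$ for all $n$. Since $\eta_n(C)\le1\le\eta_n(v)$, this gives the first two bounds in (2). Finally, $\lambda_n=\eta_n(Q_{n+1}1)\ge\alpha_r\eta_n(C)\ge\alpha_r/m$, so the third bound holds with $L=Bm/\alpha_r$. ∎

### Proofs for Section 4.3

Assume (H1)–(H4) from now on, and put

$$
u=v^{1-\delta/2},\qquad\text{so that}\qquad 1\le v^{1-\delta}\le u\le v. \tag{7}
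$$

The next lemma says that $P_n\varphi$ is comparable to the number $\eta_n(\varphi)$, up to an arbitrarily small multiple of $\|\varphi\|_u$.

**Lemma 2.** *Let $\theta>0$. Take any $d\ge r$ with $Lme^{-\delta d/2}\le\theta$, and put $\kappa=\varepsilon_d^-/(m\varepsilon_d^+)$. For all $n\ge1$ and all nonnegative $\varphi\in\mathcal L_u$,*

$$
\|P_n\varphi\|_u\le\kappa^{-1}\eta_n(\varphi)+\theta\|\varphi\|_u, \tag{8}
$$

$$
P_n\varphi(x)\ge\kappa\big[\eta_n(\varphi)-\theta\|\varphi\|_u\big],\qquad x\in C_d. \tag{9}
$$

*Proof.* Write $P_n=P^{\rm in}+P^{\rm out}$, where

$$
P^{\rm in}(x,dx')=\mathbb I_{C_d}(x)P_n(x,dx')\mathbb I_{C_d}(x').
$$

If $(x,x')\notin C_d\times C_d$, then $v(x)v(x')\ge e^d$, and so $u(x')\le e^{-\delta d/2}v(x)^{\delta/2}v(x')$. By (2),

$$
P^{\rm out}u\le e^{-\delta d/2}v^{\delta/2}P_nv\le Le^{-\delta d/2}u\le(\theta/m)\,u .
$$

Thus $0\le P^{\rm out}\varphi\le(\theta/m)\|\varphi\|_u\,u$. Integrating against $\eta_{n-1}$, and using (1) and $\eta_{n-1}(u)\le m$, gives

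$$
\eta_n(\varphi)-\theta\|\varphi\|_u\le\eta_{n-1}(P^{\rm in}\varphi)\le\eta_n(\varphi). \tag{10}
$$

The function $P^{\rm in}\varphi$ vanishes outside $C_d$. By (H3) and (H4), any two of its values on $C_d$ differ by a factor of at most $\varepsilon_d^+/\varepsilon_d^-$. Since $1/m\le\eta_{n-1}(C_d)\le1$, it follows that

$$
\kappa\,\eta_{n-1}(P^{\rm in}\varphi)\le P^{\rm in}\varphi(x)\le\kappa^{-1}\eta_{n-1}(P^{\rm in}\varphi),\qquad x\in C_d. \tag{11}
$$

The lower bounds in (10) and (11) give (9). The upper bounds give $P^{\rm in}\varphi\le\kappa^{-1}\eta_n(\varphi)\,u$ on $\mathsf X$, and adding the bound on $P^{\rm out}\varphi$ gives (8). ∎

We apply Lemma 2 twice. First, (8) with $\theta=1/2$ provides a constant $K\ge1$ such that

$$
\|P_n\varphi\|_u\le K\eta_n(\varphi)+\tfrac12\|\varphi\|_u,\qquad 0\le\varphi\in\mathcal L_u . \tag{12}
$$

Second, with $K$ now fixed, (9) with $\theta=1/(16K)$ provides a constant $\kappa\in(0,1/m]$ such that

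$$
P_n\varphi\ge\kappa\Big[\eta_n(\varphi)-\frac{\|\varphi\|_u}{16K}\Big]\ \text{ on } C,\qquad 0\le\varphi\in\mathcal L_u . \tag{13}
$$

Put $\beta=\kappa/m\le1/4$ and $\rho=1-\beta/2$, and define norms on $\mathcal L_u$ by

$$
\|\psi\|_{[n]}=\max\Big\{\eta_n(|\psi|),\ \frac{\|\psi\|_u}{4K}\Big\}.
$$

**Lemma 3.** *If $n\ge1$, $\psi\in\mathcal L_u$ and $\eta_n(\psi)=0$, then $\|P_n\psi\|_{[n-1]}\le\rho\|\psi\|_{[n]}$.*

*Proof.* By homogeneity we may suppose that $\|\psi\|_{[n]}=1$. Then $a:=\eta_n(|\psi|)\le1$ and $\|\psi\|_u\le4K$. Applying (12) to $|\psi|$ gives

$$
\frac{\|P_n\psi\|_u}{4K}\le\frac{K+2K}{4K}=\frac34\le\rho .
$$

Since $\psi$ is centered, its positive and negative parts satisfy $\eta_n(\psi^\pm)=a/2$. By (13), both of the nonnegative functions $P_n\psi^\pm$ are at least $\kappa(a/2-1/4)$ on $C$. Hence

$$
|P_n\psi|=P_n|\psi|-2\min\{P_n\psi^+,P_n\psi^-\}\le P_n|\psi|-\kappa\,(a-\tfrac12)^+\,\mathbb I_C .
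$$

Integrating against $\eta_{n-1}$, and using (1) and $\eta_{n-1}(C)\ge1/m$, gives

$$
\eta_{n-1}(|P_n\psi|)\le a-\beta(a-\tfrac12)^+\le(1-\beta)a+\beta/2\le\rho . \qquad ∎
$$

*Proof of Theorem 1.* We may suppose that $\|\varphi\|_v\le1$. The function to be bounded is $\psi_p=P_{p,n}(\varphi-\eta_n(\varphi))$. We have $\psi_{p-1}=P_p\psi_p$, and $\eta_p(\psi_p)=0$ by (1). By (2) and (7), $|\psi_n|\le2mv$ and $|\psi_{n-1}|\le2mLu$, so $\|\psi_{n-1}\|_{[n-1]}\le2m^2L$. Applying Lemma 3 a total of $n-1-p$ times gives

$$
\|\psi_p\|_u\le4K\|\psi_p\|_{[p]}\le8Km^2L\,\rho^{n-1-p}.
$$

This is the assertion, with $c_\mu=8Km^2L/\rho$. ∎

*Proof of Proposition 2.* We have $\|P_{n-1,n}v\|_u\le L$ and $\eta_q(P_{q,n}v)=\eta_n(v)\le m$. Backward induction with (12) therefore gives

$$
\|P_{q,n}v\|_u\le c_1:=\max\{L,2Km\},\qquad q<n.
$$

In particular, $P_{q,n}v\le c_1v$ and $\|h_{q,n}\|_u\le c_1$ for all $q\le n$. For $p<n$ it follows that $P_{p,n}v\le c_1P_{p+1}v\le c_1Lv^{1-\delta}$, which proves (3).

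For the lower bound, apply (9) with $\theta=1/(2c_1)$ to $\varphi=h_{p+1,n}$, which satisfies $\eta_{p+1}(\varphi)=1$. For every sufficiently large $d$ this gives $h_{p,n}\ge\varepsilon_d^-/(2m\varepsilon_d^+)$ on $C_d$. Smaller values of $d$ follow by inclusion, and $h_{n,n}=1$. ∎

### Proof for Section 4.4

*Proof of Theorem 2.* The case $s=0$ is trivial, so let $s\ge1$. Since $e^{|F_k|}\le\|e^{|F_k|}\|_{v^\delta}\,v^\delta$, it suffices to bound

$$
\mathbb E_n\Big[\prod_{j=1}^sv^\delta(X_{i_j})\Big]=\eta_{i_1}(w_1),
$$

where $w_s=v^\delta h_{i_s,n}$ and $w_j=v^\delta P_{i_j,i_{j+1}}w_{j+1}$ for $j<s$. Let $c\ge1$ be a constant for which (3) holds, so that $v^\delta P_{p,q}v\le cv$ whenever $p<q$. Then $w_s\le cv$; when $i_s=n$ this holds because $\delta\le1$. Backward induction gives $w_1\le c^sv$. Hence $\eta_{i_1}(w_1)\le c^sm\le(cm)^s$. ∎
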